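# GOAL-ORIENTED ERROR BOUNDS IN POINTWISE STATE CONSTRAINED OPTIMAL CONTROL AND THEIR ASYMPTOTIC EXACTNESS ON NONRESONANT MESHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error in the optimal cost is studied for the piecewise linear discretization of a state constrained Poisson control problem in two and three dimensions. On every mesh, the signed error is enclosed between two bounds that are determined by two linear Poisson problems and contain no unknown constants. For convex domains, $C^2$ obstacles, $W^{1,r}$ sources with $r>n$, and quasi-uniform, piecewise periodic meshes satisfying a nonresonance condition, the lower bound is shown to equal the error up to $o(h^2)$. The same holds for a dual-weighted residual computed from one quadratic finite element solve and, in two dimensions, for the upper bound. No regularity of the active set is assumed. The nonresonance condition holds for the uniform refinements of almost every sufficiently fine initial mesh, and an example shows that it cannot be omitted.

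**AMS subject classifications.** 49K20, 49M25, 65N15, 65N30

**Key words.** a posteriori error estimate, pointwise state constraints, dual-weighted residuals, guaranteed bounds, asymptotic exactness

## 1. Introduction.

We consider error estimation for the optimal value $J^*$ of the problem

$$
\left\{\begin{array}{ll}
\text{minimize} & J(y,u)=\frac12\|y-z\|^2+\frac\alpha2\|u\|^2\quad\text{over }(y,u)\in H_0^1(\Omega)\times L^2(\Omega),\\[2pt]
\text{subject to} & -\Delta y=u+f\ \text{ and }\ y\le b\ \text{ in }\Omega .
\end{array}\right. \tag{P}
$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz polygon or polyhedron with boundary $\Gamma$. The data are $\alpha>0$, $f,z\in L^2(\Omega)$, and $b\in C(\bar\Omega)$ with $b|_\Gamma>0$.

All states belong to $Y=\{w\in H_0^1(\Omega):\Delta w\in L^2(\Omega)\}\subset C(\bar\Omega)$, and some $y_0\in C_c^\infty(\Omega)$ satisfies $y_0<b$ on $\bar\Omega$. Hence (P) has a unique solution $(y^*,u^*)$. It is characterized among the feasible pairs by the existence of a finite measure $\lambda^*\ge0$ such that

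$$
p^*=\alpha u^*,\qquad (p^*,-\Delta w)=(z-y^*,w)-\langle\lambda^*,w\rangle\quad\forall w\in Y, \tag{1.1}
$$

where $\lambda^*$ is supported in the compact active set $\mathcal A^*=\{y^*=b\}\subset\Omega$; see [7].

Hintermüller and Hoppe [14] applied the dual-weighted residual method [2] to (P), using linear elements and constraints at the vertices. Their Theorem 2.2 splits the error in the cost into weighted residuals, data oscillations, and a mismatch in complementarity. Their Theorem 3.1 estimates the residuals. The weights and the mismatch contain $y^*$, $p^*$ and $\lambda^*$. These are then replaced by discrete quantities, without a bound on the effect of the replacement, and the mismatch is evaluated for active sets that are smooth subdomains or curves. Related representations are due to Günther and Hinze [13] and to Benedix and Vexler [3].

Reliable estimators made of computable quantities were obtained later by Rösch and Wachsmuth [20] and by Rösch, Siebert and Steinig [19]. They bound norms of the error up to constants, and do not determine the sign or the leading term of the error in the cost. Guaranteed bounds based on duality are known for control constraints [12] and for the biharmonic obstacle problem [1]. For smooth data, the a priori theory gives first order convergence of the control up to logarithms [4, 8].

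The present paper keeps the discretization of [14]. Let $J_h$ denote its optimal value. We first prove that on every mesh

$$
E_h\le J^*-J_h\le E_h+\psi_h, \tag{1.2}
$$

where $E_h$ and $\psi_h$ are given explicitly by the discrete solution and the solutions of two linear Poisson problems.

The main result, Theorem 4.2, concerns the sharpness of (1.2). Suppose that $\Omega$ is convex, $b\in C^2(\Omega)$, and $f\in W^{1,r}(\Omega)$ with $r>n$. On quasi-uniform, piecewise periodic, nonresonant meshes we show that

$$
J^*-J_h=E_h+o(h^2)=\eta_h+o(h^2),\qquad \|u^*-u_h\|=o(h),
$$

where $\eta_h$ is a sum of element residuals whose weights come from one quadratic finite element solve. For $n=2$ we also show $\psi_h=o(h^2)$, so that (1.2) itself certifies this accuracy. We do not prove the latter property for $n=3$. Neither regularity of $\mathcal A^*$, nor strict complementarity, nor a saturation assumption is used. To our knowledge, asymptotic exactness has not been proved before for a goal-oriented estimator under pointwise state constraints.

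Two effects of order $h^2$ have to be controlled. The constraint can be violated between the vertices, and the nodal error of the state oscillates from vertex to vertex. The first effect is small because the Hessian of $b-y^*$ has rank at most one $\lambda^*$-almost everywhere. The second is handled by a smooth lower envelope of the nodal error.

Section 2 contains the error representation and section 3 the bounds (1.2). Asymptotic exactness is proved in section 4. Section 5 shows that the nonresonance condition is generic and cannot be dropped.

**Notation.** The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. We write $\|\cdot\|_{\infty,S}$ for the maximum norm and $|\cdot|_{2,S}$ for the $H^2$-seminorm on $S$. Given a conforming simplicial mesh $\mathcal T_h$, we denote by $V_h\subset H_0^1(\Omega)$ the space of continuous piecewise linear functions. The nodal interpolation operator is $I_h$, and the Ritz projection onto $V_h$ is $R_h$. The Ritz projection for quadratic elements is $R_h^{(2)}$. Constants hidden in $\lesssim$ may depend on the data and on the family of meshes, but not on $h$.

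For $\rho>0$, let $\varphi_j^\rho$, $j\in\mathbb Z^n$, be the tensor product quadratic B-splines on the grid $\rho\mathbb Z^n$. They form a nonnegative partition of unity and satisfy $|D^k\varphi_j^\rho|\lesssim\rho^{-k}$ for $k\le2$. The support $Q_j^\rho$ of $\varphi_j^\rho$ is a closed cube of side $3\rho$.

## 2. A one-sided error representation.

The discrete solution consists of $y_h,u_h,p_h\in V_h$ and a measure $\lambda_h=\sum_a\kappa_a\delta_a$ on the interior vertices such that

$$
(\nabla y_h,\nabla v_h)=(u_h+f,v_h)\quad\forall v_h\in V_h, \tag{2.1a}
$$

$$
(\nabla p_h,\nabla v_h)=(z-y_h,v_h)-\langle\lambda_h,v_h\rangle\quad\forall v_h\in V_h, \tag{2.1b}
$$

$$
p_h=\alpha u_h,\qquad y_h\le I_hb,\qquad \lambda_h\ge0,\qquad\langle\lambda_h,b-y_h\rangle=0. \tag{2.1c}
$$

We put $J_h=J(y_h,u_h)$. In the manner of an elliptic reconstruction [16], define $\tilde y\in Y$ and $\tilde p\in L^2(\Omega)$ by

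$$
-\Delta\tilde y=u_h+f,\qquad (\tilde p,-\Delta w)=(z-y_h,w)-\langle\lambda_h,w\rangle\quad\forall w\in Y. \tag{2.2}
$$

These are two independent Poisson problems with known data, and $y_h=R_h\tilde y$. Set $e_h=\tilde y-y_h$ and

$$
E_h:=(y_h-z,e_h)+\langle\lambda_h,e_h\rangle-\frac1{2\alpha}\|\tilde p-p_h\|^2 . \tag{2.3}
$$

The following identity is a form of weak duality, in the spirit of [1, 12].

**THEOREM 2.1.** *For every $y\in Y$ and $u=-\Delta y-f$,*

$$
J(y,u)-J_h=E_h+\langle\lambda_h,b-y\rangle+\frac12\|y-y_h\|^2+\frac1{2\alpha}\|\alpha u-\tilde p\|^2 . \tag{2.4}
$$

*In particular, $J^*-J_h=E_h+m_h$ with the nonnegative mismatch*

$$
m_h:=\langle\lambda_h,b-y^*\rangle+\frac12\|y^*-y_h\|^2+\frac1{2\alpha}\|p^*-\tilde p\|^2 . \tag{2.5}
$$

*Proof.* Since $J$ is quadratic,

$$
J(y,u)-J_h=(y_h-z,y-y_h)+\tfrac12\|y-y_h\|^2+(p_h,u-u_h)+\tfrac\alpha2\|u-u_h\|^2 .
$$

Write $y-y_h=e_h+(y-\tilde y)$ in the first term. By (2.2) and (2.1c),

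$$
(y_h-z,y-\tilde y)=-(\tilde p,u-u_h)+\langle\lambda_h,e_h\rangle+\langle\lambda_h,b-y\rangle .
$$

Finally,

$$
(p_h-\tilde p,u-u_h)+\tfrac\alpha2\|u-u_h\|^2=\tfrac1{2\alpha}\big(\|\alpha u-\tilde p\|^2-\|p_h-\tilde p\|^2\big).
$$

Together these give (2.4). □

**REMARK 2.1.** Of the system (2.1), only (2.1c) was used. Theorem 2.1 and Theorem 3.1 below therefore remain valid, with $J_h=J(y_h,u_h)$, if the discrete solution is computed from approximate data $f_h,z_h$ as in [14].

## 3. Two-sided a posteriori error estimate.

### 3.1. Dual-weighted residuals.

We have $(\nabla p_h,\nabla e_h)=0$. Testing (2.1b) with $I_he_h$ therefore gives

$$
(y_h-z,e_h)+\langle\lambda_h,e_h\rangle=(y_h-z,\tilde y-I_h\tilde y)+(\nabla p_h,\nabla(\tilde y-I_h\tilde y)).
$$

Thus the linear part of $E_h$ is the adjoint residual, weighted by an interpolation error of the state.

For an inexpensive version, let $\hat y=R_h^{(2)}\tilde y$ be the quadratic finite element solution of the first problem in (2.2) on $\mathcal T_h$. Define

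$$
\eta_h:=\sum_{T\in\mathcal T_h}\int_T\Big((y_h-z)(\hat y-I_h\hat y)+\nabla p_h\cdot\nabla(\hat y-I_h\hat y)\Big)\,dx . \tag{3.1}
$$

The same calculation shows that

$$
\eta_h=(y_h-z,\hat y-y_h)+\langle\lambda_h,\hat y-y_h\rangle. \tag{3.2}
$$

### 3.2. Mismatch in complementarity.

We bound $m_h$ by means of a smooth majorant of $\tilde y-b$. Call $\rho>0$ *admissible* if $\tilde y\le b$ on $Q_j^\rho\cap\bar\Omega$ whenever $Q_j^\rho\not\subset\Omega$. Every sufficiently small $\rho$ is admissible, because $\tilde y=0<b$ on $\Gamma$. For admissible $\rho$ and $\vartheta\ge0$ put

$$
w_h:=\sum_{Q_j^\rho\subset\Omega}\max\Big\{-\vartheta,\ \max_{Q_j^\rho}(\tilde y-b)\Big\}\,\varphi_j^\rho , \tag{3.3}
$$

$$
\psi_h:=\langle\lambda_h,w_h-e_h\rangle+\frac12\|e_h-w_h\|^2+\frac1{2\alpha}\|p_h-\tilde p+\alpha\Delta w_h\|^2 . \tag{3.4}
$$

The first term of $\psi_h$ measures how far $\tilde y-b$ lies below its local maximum at the active vertices.

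**THEOREM 3.1.** *For every mesh, every admissible $\rho$ and every $\vartheta\ge0$, we have $0\le m_h\le\psi_h$. Equivalently,*

$$
E_h\le J^*-J_h\le E_h+\psi_h .
$$

*Proof.* Assign the coefficient zero to the cubes omitted in (3.3). Then the coefficient of each $\varphi_j^\rho$ dominates $\tilde y-b$ on $Q_j^\rho\cap\bar\Omega$, so $w_h\ge\tilde y-b$. Moreover, $w_h\in H_0^2(\Omega)$. Hence $(\tilde y-w_h,u_h+\Delta w_h)$ is feasible for (P). By (2.4) and (2.1c), its cost is $J_h+E_h+\psi_h$. The lower bound is contained in Theorem 2.1. □

**REMARK 3.1.** The problems (2.2) need not be solved exactly. Suppose that $\|\check y-\tilde y\|_{\infty,\Omega}\le\varepsilon$ and $\|\check p-\tilde p\|\le\varepsilon'$. Use $\check y+\varepsilon$ in place of $\tilde y$ in (3.3) and in the admissibility test. Then $w_h$ is still a majorant, and its coefficients change by at most $2\varepsilon$. Every pairing and norm in (2.3) and (3.4) is known up to an explicit multiple of $\varepsilon$ or $\varepsilon'$.

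Such tolerances can be certified without unknown constants. For example, take each approximation to be the Newton potential of the right-hand side plus a harmonic function. By the maximum principle, its error is then bounded by its maximum modulus on $\Gamma$.

## 4. Asymptotic exactness.

From now on we assume the following.

**(A$_1$)** The domain $\Omega$ is convex, $b\in C^2(\Omega)$, and $f\in W^{1,r}(\Omega)$ for some $r>n$. The meshes $\mathcal T_h$, $h\to0$, are shape regular, and all element diameters are comparable to $h$.

Then $Y=H^2(\Omega)\cap H_0^1(\Omega)$. We write $g=b-y^*\ge0$ and $\ell=|\log h|$.

### 4.1. Structure of the multiplier.

Let $k(s)=\log(2\operatorname{diam}\Omega/s)$ if $n=2$, and $k(s)=1/s$ if $n=3$. Let $\mathcal Q_s$ be the partition of $\mathbb R^n$ into the half-open cubes of the grid $s\mathbb Z^n$.

The regularity statements in the next lemma, and the potential-theoretic argument behind them, go back to Frehse [10, 11] and to Caffarelli and Friedman [6]; see also [8]. We include a proof for the present setting.

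**LEMMA 4.1.** *Under (A$_1$), $y^*\in H^3_{\rm loc}(\Omega)\cap W^{2,\infty}_{\rm loc}(\Omega)$ and*

$$
\sum_{Q\in\mathcal Q_s}\lambda^*(Q)^2=o\big(1/k(s)\big)\qquad(s\to0). \tag{4.1}
$$

*The function $g$ has a second order Taylor expansion at every $x\in\Omega$, with a locally bounded, Borel measurable Hessian $H(x)$. For $\lambda^*$-almost every $x$,*

$$
H(x)=c(x)\,\nu(x)\otimes\nu(x),\qquad c(x)\ge0,\quad|\nu(x)|=1. \tag{4.2}
$$

*If $n=2$, then $g\in C^2(\Omega)$.*

*Proof.* Put $U(x)=\int k(|x-\xi|)\,d\lambda^*(\xi)$. Let $\Phi$ be the fundamental solution of $\Delta^2$, namely $|x|^2\log|x|/(8\pi)$ for $n=2$ and $-|x|/(8\pi)$ for $n=3$. Then $\Delta\Phi=-c_nk+\text{const}$ with $c_n>0$.

By (1.1), $p^*+c_nU\in H^2_{\rm loc}(\Omega)$. Hence $y^*+\alpha^{-1}\Phi*\lambda^*$ has a locally Hölder continuous Laplacian, and

$$
g-\alpha^{-1}\Phi*\lambda^*\in C^2(\Omega). \tag{4.3}
$$

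Let $x\in\operatorname{supp}\lambda^*$. Since $g\ge0=g(x)$, the averages of $\Delta g$ over small balls about $x$, weighted by their Green functions, are nonnegative. By (4.3) and the lower semicontinuity of $U$, it follows that $U$ is bounded on $\operatorname{supp}\lambda^*$. The maximum principle for potentials [15, Chap. I] extends this bound to $\Omega$.

Thus $\lambda^*$ has finite energy and no atoms, and $U\in H^1_{\rm loc}$. This gives $p^*\in H^1_{\rm loc}$ and $y^*\in H^3_{\rm loc}$. Restricting the energy integral to $|x-\xi|\le\sqrt n\,s$ gives (4.1). Since $|D^2\Phi|\lesssim k$, we also have $y^*\in W^{2,\infty}_{\rm loc}$.

By superharmonicity of the kernel, the mean of $|D^2\Phi(\cdot-\xi)-D^2\Phi(x-\xi)|$ over a small ball $B(x,s)$ is at most $Ck(|x-\xi|)$. For $\xi\ne x$ this mean tends to zero with $s$. By dominated convergence, every $x$ is a Lebesgue point of the locally bounded function $D^2g$, and hence an $L^q$-Lebesgue point for every finite $q$. Rescaling and the embedding $W^{2,q}\subset C^1$, $q>n$, yield the Taylor expansion.

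At $x\in\mathcal A^*$ we have $H(x)\ge0$, and every limiting direction of $\mathcal A^*$ at $x$ lies in $\ker H(x)$. The points of $\mathcal A^*$ where $\operatorname{rank}H\ge2$ therefore form a countable set if $n=2$. If $n=3$, they lie on countably many Lipschitz curves [17, Lemma 15.13]. Such sets have zero capacity [17, Theorem 8.7], so they are null for a measure of finite energy. This proves (4.2).

Finally, let $n=2$. The kernel $D^2\Phi+kI/(4\pi)$ is bounded, and it is continuous away from the origin. Since $\lambda^*$ has no atoms, $H=A-UI/(4\pi\alpha)$ with a continuous matrix field $A$. The support of $\lambda^*$ has no isolated points, so the smallest eigenvalue of $H$ vanishes on it. Hence the restriction of $U$ to the support is continuous. By the continuity principle [15, Chap. I], $U$ is continuous everywhere, and so is $H$. □

### 4.2. Nonresonant meshes.

A triangulation of $\mathbb R^n$ is called periodic if it is locally finite and invariant under a lattice $\Lambda$ of full rank. Its vertices then fall into finitely many cosets of $\Lambda$, which we call *classes*.

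**(A$_2$)** There are finitely many disjoint open sets $K_i\subset\Omega$ and periodic triangulations $\mathcal P_i$ with lattices $\Lambda_i$ such that the following holds. With $Z=\mathbb R^n\setminus\bigcup_iK_i$, the mesh $\mathcal T_h$ coincides with a translate of $h\mathcal P_i$ on $\{x\in K_i:\operatorname{dist}(x,Z)>Ch\}$.

**(A$_3$)** (Nonresonance.) We have
$$\int|\log\operatorname{dist}(x,Z)|\,d\lambda^*(x)<\infty .$$
Moreover, for $\lambda^*$-almost every $x\in K_i$ with $H(x)\ne0$, the set $\nu(x)\cdot\Lambda_i$ is dense in $\mathbb R$.

The patterns $\mathcal P_i$ need no symmetry, and their interfaces may cross the active set. The density condition says that $\ker H(x)$ is not parallel to a lattice line ($n=2$) or a lattice plane ($n=3$).

**THEOREM 4.2.** *Let (A$_1$)–(A$_3$) hold and $n\in\{2,3\}$. Then, as $h\to0$:*

(i) *$J^*-J_h=E_h+o(h^2)$ and $\|u^*-u_h\|=o(h)$.*

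(ii) *The estimator (3.1) satisfies $J^*-J_h=\eta_h+o(h^2)$.*

(iii) *If $n=2$, then $\rho=h^{1/3}$ is admissible for small $h$, and the choice $\vartheta=h^{11/6}$ gives $\psi_h=o(h^2)$.*

*In particular, along any sequence with $|J^*-J_h|\gtrsim h^2$, the effectivity indices of $E_h$ and $\eta_h$ tend to one. For $n=2$, so does that of $E_h+\psi_h$.*

The proof occupies the rest of this section. Fix open sets $\mathcal A^*\subset\Omega_0\Subset\Omega_1\Subset\Omega_2\Subset\Omega$. Choose cutoff functions with values in $[0,1]$, namely $\zeta_0\in C_c^\infty(\Omega_0)$ equal to one near $\mathcal A^*$, and $\zeta_1\in C_c^\infty(\Omega)$ equal to one on $\Omega_2$. Put

$$
\rho=h^{1/3},\qquad\delta=h^{1/12},\qquad \mathcal G_h=\{x\in\mathcal A^*:\operatorname{dist}(x,Z)\ge4\delta\}.
$$

The first part of (A$_3$) implies

$$
\lambda^*(\mathcal A^*\setminus\mathcal G_h)=o(1/\ell). \tag{4.4}
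$$

For $x\in\mathcal A^*$, let $B_x=B(x,5\rho)$ if $n=2$, and $B_x=\{x\}$ if $n=3$.

We use a parameter $L\ge L_0$, where $L_0$ is large in terms of the mesh constants and the lattices. Constants in $\lesssim$ do not depend on $L$, whereas $C_L$ may. The symbol $o(\cdot)$ refers to $h\to0$ with $L$ fixed.

**LEMMA 4.3.** *There are nonnegative Borel functions $\theta_L$ and $r_h$ with*

$$
\lim_{L\to\infty}\int\theta_L\,d\lambda^*=0,\qquad\int r_h\,d\lambda^*=o(1),
$$

*such that the following holds for small $h$. For $x\in\mathcal G_h$, $x'\in B_x$ and any class $\mathcal C$ of the mesh near $x$, there is a convex combination $x'=\sum\pi_aa$ of vertices $a\in\mathcal C$ with $|a-x'|\le Lh$ and*

$$
\sum\pi_ag(a)-g(x')\le h^2\big(\theta_L(x)+r_h(x)\big).
$$

*Proof.* For $x\in\mathcal A^*\cap K_i$ define

$$
\theta_L(x)=\sup_{\xi\in\mathbb R^n}\ \min\ \tfrac12\sum\pi_a\,a^TH(x)a .
$$

The minimum runs over convex combinations $0=\sum\pi_aa$ of points $a\in\xi+\Lambda_i$ with $|a|\le L$. The value depends continuously on $H(x)$, and $0\le\theta_L\le\theta_{L_0}\lesssim1$. Further, set

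$$
r_h(x)=h^{-2}\sup_{x'\in B_x,\ |t|\le Lh}\big|g(x'+t)-g(x')-\nabla g(x')\cdot t-\tfrac12t^TH(x)t\big| .
$$

The asserted inequality follows from these definitions. By Lemma 4.1, $r_h\le C_L$ and $r_h\to0$ pointwise. In view of dominated convergence, it remains to show that $\theta_L\to0$ almost everywhere.

This is clear where $H=0$. Otherwise we may assume (4.2) with $\nu\cdot\Lambda_i$ dense. Fix $\varepsilon>0$. Every point $P\in\mathbb R^n$ is within a fixed distance $R_0$ of $\xi+\Lambda_i$. Also, there are finitely many lattice vectors whose $\nu$-components are $\varepsilon/2$-dense in $[-R_0,R_0]$. Hence there is an $R>0$, independent of $P$ and $\xi$, such that some $a\in\xi+\Lambda_i$ satisfies

$$
|a-P|\le R,\qquad|\nu\cdot(a-P)|<\varepsilon .
$$

Use orthonormal coordinates with last axis $\nu$, and take $P=(\pm2R,\dots,\pm2R,\pm\varepsilon)$. We obtain one point $a$ in each open orthant, each with $|\nu\cdot a|<2\varepsilon$. No hyperplane strictly separates these points from the origin, so their convex hull contains it. Thus $\theta_L(x)\le2c(x)\varepsilon^2$ for large $L$. □

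### 4.3. An envelope of the nodal error.

We use three standard finite element estimates. Set $[w]_h^2=\sum_Th^n\|w\|_{\infty,T}^2$, so that $\|w\|\lesssim[w]_h$. The $L^2$ error estimate, local interpolation estimates and an inverse inequality give, for $w\in Y$,

$$
[w-R_hw]_h\lesssim h^2\|\Delta w\|,\qquad[w-R_h^{(2)}w]_h\lesssim h^s\|w\|_{H^s(\Omega)}\quad(s=2,3). \tag{4.5}
$$

Let $\sigma=y^*-R_hy^*$. Since $y^*\in W^{2,\infty}_{\rm loc}$ and $\|\sigma\|\lesssim h^2$, the interior estimate of Schatz and Wahlbin [21] gives

$$
\|\sigma\|_{\infty,\Omega_2}\le C_1h^2\ell . \tag{4.6}
$$

Finally, let $\chi$ be a linear or quadratic finite element function that is discrete harmonic in a ball $B=B(x,s)\subset\Omega$ with $s\ge Ch$. Then, by [21, 22],

$$
|\chi|+s|\nabla\chi|\lesssim s^{-1-n/2}\|\chi\|_{-1,B}\quad\text{on }B(x,s/2), \tag{4.7}
$$

where $\|\chi\|_{-1,B}=\sup\{(\chi,\phi):\phi\in H_0^1(B),\ \|\nabla\phi\|\le1\}$.

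The first step of the next proof uses the difference quotient technique of Nitsche and Schatz [18].

**LEMMA 4.4.** *For $L\ge L_0$ and small $h$, there is $W\in H_0^2(\Omega)$ with the following properties.*

(a) *$|W|\lesssim h^2\ell$, and $W(a)\le\sigma(a)$ at every vertex $a$ with $\zeta_0(a)=1$.*

(b) *$\|\Delta W\|\lesssim(L^{-1}\log L)^{1/2}h+o(h)$.*

(c) *There is a Borel function $\omega_h\ge0$ with $\int_{\mathcal G_h}\omega_h\,d\lambda^*=o(h^2)$ such that each $x\in\mathcal G_h$ has a class $\mathcal C_x$ satisfying*

$$
\sigma(a)\le W(x)+\omega_h(x)\qquad\text{for all }a\in\mathcal C_x\text{ with }\operatorname{dist}(a,B_x)\le Lh .
$$

*Proof. Step 1: differences along the lattice.* Fix a basis of each $\Lambda_i$, and let $t$ be $h$ times one of its vectors. Put $\phi=\zeta_1(y^*(\cdot+t)-y^*)$ and decompose

$$
\sigma(\cdot+t)-\sigma=\chi_1+\chi_2,\qquad\chi_1=\phi-R_h\phi .
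$$

Since $y^*\in H^3_{\rm loc}$, we have $\|\phi\|_{H^2}\lesssim h$. Hence $[\chi_1]_h\lesssim h^3$.

Let $G_i=\{x\in K_i\cap\Omega_1:\operatorname{dist}(x,Z)\ge\delta\}$, and let $B=B(x,\delta/2)$ with $x\in G_i$. Translation by $t$ preserves the mesh near $B$. Therefore $\chi_2$ is piecewise linear in $B$, and it is discrete harmonic there by Galerkin orthogonality. Moreover,

$$
\|\chi_2\|_{-1,B}\lesssim h\|\sigma\|+\|\chi_1\|\lesssim h^3 .
$$

We apply (4.7) and use $\rho\delta^{-7/2}=h^{1/24}$. Altogether,

$$
[\chi_1]_h\lesssim h^3,\qquad\rho\,(|\chi_2|+|\nabla\chi_2|)\lesssim h^{3+1/24}\quad\text{on }G_i. \tag{4.8}
$$

Let a bar denote convolution with a standard mollifier of radius $\rho$, and put $\sigma'=\sigma-\bar\sigma$. By (4.6),

$$
|D^k\bar\sigma|\lesssim h^2\ell\rho^{-k}\quad\text{on }\Omega_1,\qquad k=0,1,2. \tag{4.9}
$$

We have $\sigma'(\cdot+t)-\sigma'=(\chi_1-\bar\chi_1)+(\chi_2-\bar\chi_2)$. Jensen's inequality gives $h^n\sum_a|\bar\chi_1(a)|^2\lesssim\|\chi_1\|^2$, and $|\chi_2-\bar\chi_2|$ is at most $\rho\sup|\nabla\chi_2|$. Consequently,

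$$
\sum_{a:\,B(a,\rho)\subset G_i}|\sigma'(a+t)-\sigma'(a)|^2\lesssim h^{6-n}, \tag{4.10}
$$

where the sum runs over vertices.

*Step 2: construction of $W$.* Every function $F$ on $\{0,\dots,N\}^n$, $N\ge2$, satisfies

$$
(\max F-\min F)^2\lesssim\log N\sum_{|a-a'|=1}|F(a)-F(a')|^2 . \tag{4.11}
$$

For $n=2$ this is the discrete Sobolev inequality [5, §4.9]. For $n=3$ it follows by applying that inequality in two intersecting coordinate planes.

Choose a cutoff function $\zeta$ with values in $[0,1]$ and $|D^k\zeta|\lesssim\delta^{-k}$, which vanishes where $\operatorname{dist}(\cdot,Z)\le2\delta$ and equals one where $\operatorname{dist}(\cdot,Z)\ge4\delta$. Consider the cubes $Q_j=Q_j^{Lh}$ that meet $\operatorname{supp}(\zeta_0\zeta)$. For small $h$, the $2\rho$-neighborhood of each lies in one $G_i$.

Let $c_j$ be the minimum of $\sigma'$ over the vertices in $Q_j$. Let $\tau_j$ be the largest oscillation of $\sigma'$ on a single class within the concentric cube $3Q_j$. Apply (4.11), class by class, on lattice parallelepipeds of diameter $\lesssim Lh$ that contain $3Q_j$. Their overlap is bounded independently of $L$, so (4.10) gives

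$$
\sum_j\tau_j^2\lesssim h^{6-n}\log L . \tag{4.12}
$$

Every $Q_j$ contains vertices of every class. Hence

$$
|c_j-c_{j'}|\le\tau_j\qquad\text{if }Q_j\cap Q_{j'}\ne\emptyset. \tag{4.13}
$$

Define

$$
W'=\sum_jc_j\varphi_j^{Lh},\qquad W=\zeta_0\big(\zeta(\bar\sigma+W')-(1-\zeta)C_1h^2\ell\big).
$$

At the vertices in $\operatorname{supp}(\zeta_0\zeta)$ we have $W'\le\sigma'$. Together with (4.6), this proves (a).

By (4.13), $|D^kW'|\lesssim(Lh)^{-k}\tau_j$ on $Q_j\cap\operatorname{supp}(\zeta_0\zeta)$ for $k=1,2$. Thus (4.12) yields

$$
\|\zeta_0\zeta\,\Delta W'\|^2\lesssim L^{n-4}h^2\log L,\qquad\|\nabla(\zeta_0\zeta)\cdot\nabla W'\|\le C_Lh^2/\delta .
$$

All other terms of $\Delta W$ are $O(h^2\ell\rho^{-2})=o(h)$. This proves (b).

*Step 3: proof of (c).* Given $x\in\mathcal G_h$, choose $Q_j\ni x$. Let $\mathcal C_x$ be the class of a vertex at which $c_j$ is attained. For $a\in\mathcal C_x$ with $|a-x|\le Lh$ we have

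$$
\sigma'(a)\le c_j+\tau_j\le W'(x)+2\tau_j .
$$

By (4.9), it follows that

$$
\sigma(a)\le W(x)+2\sum_{Q_j\ni x}\tau_j+C_Lh^3\ell/\rho .
$$

The last term is $o(h^2)$. By the Cauchy–Schwarz inequality, (4.1) and (4.12),

$$
\sum_j\lambda^*(Q_j)\tau_j=o(h^{n/2-1})\,h^{3-n/2}=o(h^2).
$$

This proves (c) for $n=3$.

For $n=2$ we add a bound for the oscillation of $\sigma$ on $\mathcal C_x\cap B(x,6\rho)$. By (4.11) and (4.8), this oscillation is at most a constant times

$$
\ell^{1/2}\sum_t\Big(\sum_{a\in B(x,C\rho)}|\chi_1(a)|^2\Big)^{1/2}+\ell^{1/2}h^{2+1/24},
$$

where $\chi_1$ depends on $t$ as in Step 1. The second term is $o(h^2)$. The $\lambda^*$-integral of the first is at most a constant times

$$
\ell^{1/2}\Big(\sum_{Q\in\mathcal Q_\rho}\lambda^*(Q)^2\Big)^{1/2}\sum_th^{-1}[\chi_1]_h .
$$

This is $o(h^2)$ by (4.1) and (4.8), because $k(\rho)$ is comparable to $\ell$. □

### 4.4. Proof of Theorem 4.2.

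Write

$$
X=\|u_h-u^*\|,\qquad\gamma=\|\tilde p-p_h\|,\qquad d=\tilde y-y^*,\qquad v=\tilde y-b=d-g .
$$

Then $\|d\|_{H^2}\lesssim X$ and $e_h=\sigma+(d-R_hd)$. By (2.1c), $v\le e_h$ at all vertices, with equality on $\operatorname{supp}\lambda_h$.

*Step 1: convergence.* We first recall why $X\to0$; compare [9]. By (4.5), $R_hw\to w$ uniformly for $w\in Y$. For fixed $s\in(0,1)$, the state $R_h((1-s)y^*+sy_0)$ is therefore feasible for the discrete problem when $h$ is small. Its control is the $L^2$-projection of the corresponding continuous control. Hence $\limsup J_h\le J^*$.

In particular, $u_h$ is bounded, so $\|e_h\|\lesssim h^2$ and $e_h\to0$ uniformly. Since $H^2(\Omega)$ embeds compactly in $C(\bar\Omega)$, every weak limit of $u_h$ is feasible and thus equals $u^*$. Convergence of the costs now gives $X\to0$.

Consequently, $y_h$ and $\tilde y$ converge uniformly to $y^*$. For small $h$ we then have $\zeta_0=1$ on $\operatorname{supp}\lambda_h$.

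*Step 2: local masses of $\lambda_h$.* For a nonnegative measure $\mu$ put

$$
\operatorname{osc}_s(\mu)^2=s^{4-n}\sum_{Q\in\mathcal Q_s}\mu(Q)^2 .
$$

By (4.1), $\operatorname{osc}_s(\lambda^*)=o(s)$. The Cauchy–Schwarz inequality gives

$$
\langle\mu,|w|\rangle\lesssim h^{-2}\operatorname{osc}_h(\mu)\,[w]_h\qquad\forall w\in C(\bar\Omega). \tag{4.14}
$$

For $w\in Y$, equations (1.1), (2.1b) and (2.2) imply

$$
(\tilde p-p_h,-\Delta w)=(z-y_h,w-R_hw)-\langle\lambda_h,w-R_hw\rangle
$$

and

$$
\langle\lambda^*-\lambda_h,w\rangle=(\tilde p-p^*,-\Delta w)+(y_h-y^*,w). \tag{4.15}
$$

Therefore

$$
\gamma\lesssim h^2+\operatorname{osc}_h(\lambda_h),\qquad|\langle\lambda^*-\lambda_h,w\rangle|\lesssim(X+\gamma+h^2)\|\Delta w\| . \tag{4.16}
$$

Let $s=Mh$ with a fixed integer $M$. For $Q\in\mathcal Q_s$, take a smooth $\beta_Q$ with values in $[0,1]$ that equals one on $Q$, is supported in $3Q$, and satisfies $|D^2\beta_Q|\lesssim s^{-2}$. For small $h$, the function $w=s^{4-n}\sum_Q\lambda_h(Q)\beta_Q$ belongs to $Y$, and

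$$
\operatorname{osc}_s(\lambda_h)^2\le\langle\lambda_h,w\rangle,\qquad\|\Delta w\|\lesssim\operatorname{osc}_s(\lambda_h),\qquad\langle\lambda^*,w\rangle\lesssim\operatorname{osc}_s(\lambda^*)\operatorname{osc}_s(\lambda_h).
$$

Using $\lambda_h\ge0$ and (4.16), we obtain

$$
\operatorname{osc}_h(\lambda_h)\le M^{-1/2}\operatorname{osc}_{Mh}(\lambda_h)\lesssim M^{-1/2}\big(\operatorname{osc}_{Mh}(\lambda^*)+X+\gamma+h^2\big),
$$

with a constant independent of $M$. For large $M$, the term $\gamma$ is absorbed by means of (4.16). Letting first $h\to0$ and then $M\to\infty$ shows that

$$
\gamma+\operatorname{osc}_h(\lambda_h)=o(X+h). \tag{4.17}
$$

Taking $w=\zeta_0$ in (4.16) also gives $\lambda_h(\Omega)\to\lambda^*(\Omega)$. So far only (A$_1$) has been used.

*Step 3: the constraint between the vertices.* Let $x'\in\Omega_0$ be a convex combination $\sum\pi_aa$ of vertices with $|a-x'|\le Lh$. Such a combination reproduces affine functions. From $v=d-g$, the inequalities $v(a)\le e_h(a)$ and the Bramble–Hilbert lemma, we obtain

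$$
v(x')\le\sum\pi_a\sigma(a)+\Big(\sum\pi_ag(a)-g(x')\Big)+\xi_h(x'),
$$

where

$$
\xi_h(x')=\|d-R_hd\|_{\infty,B(x',Lh)}+C_Lh^{2-n/2}|d|_{2,B(x',Lh)} .
$$

By (4.5), $\sum_{Q\in\mathcal Q_h}\sup_{Q\cap\Omega_0}\xi_h^2\le C_Lh^{4-n}X^2$. Hence

$$
\int\xi_h\,d\lambda^*\le C_L\operatorname{osc}_h(\lambda^*)X=o(h)X,\qquad\text{and}\quad\xi_h\le C_LhX\ \text{ if }n=2. \tag{4.18}
$$

Using the vertices of an element that contains $x'$, together with (4.6), we find

$$
v(x')\le Ch^2\ell+\xi_h(x')\qquad(x'\in\Omega_0). \tag{4.19}
$$

For $x\in\mathcal G_h$ we instead apply Lemma 4.3 to the class $\mathcal C_x$ of Lemma 4.4. This gives

$$
v(x')\le W(x)+\omega_h(x)+h^2\big(\theta_L(x)+r_h(x)\big)+\xi_h(x')\qquad(x'\in B_x). \tag{4.20}
$$

Integrate (4.20) with $x'=x$ over $\mathcal G_h$, and use (4.19) and (4.4) on the rest of $\mathcal A^*$. The result is

$$
\langle\lambda^*,v-W\rangle\le h^2\int\theta_L\,d\lambda^*+o(h^2)+o(h)X. \tag{4.21}
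$$

On $\operatorname{supp}\lambda_h$ we have $W-v=W-e_h\le|d-R_hd|$, by Lemma 4.4(a). Thus (4.5), (4.14) and (4.17) give

$$
\langle\lambda_h,W-v\rangle\le o(X+h)\,X. \tag{4.22}
$$

*Step 4: proof of* (i). Take $w=d=v+g$ in (4.15). Since $\langle\lambda^*,g\rangle=0$,

$$
\alpha X^2+\|d\|^2+\langle\lambda_h,g\rangle=\langle\lambda^*-\lambda_h,v\rangle-(\tilde p-p_h,u_h-u^*)+(e_h,d).
$$

The last two terms are $o((X+h)^2)$. We split the first as

$$
\langle\lambda^*-\lambda_h,v\rangle=\langle\lambda^*,v-W\rangle+\langle\lambda^*-\lambda_h,W\rangle+\langle\lambda_h,W-v\rangle .
$$

The outer terms are bounded in (4.21) and (4.22). The middle term is $\lesssim(X+h)\|\Delta W\|$ by (4.16) and (4.17). Lemma 4.4(b) and Young's inequality now give

$$
\limsup_{h\to0}\,h^{-2}\big(X^2+\langle\lambda_h,g\rangle\big)\lesssim\int\theta_L\,d\lambda^*+(L^{-1}\log L)^{1/2}.
$$

The left-hand side does not depend on $L$, so it vanishes. Together with (4.17), this yields

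$$
X+\gamma+\operatorname{osc}_h(\lambda_h)=o(h),\qquad\langle\lambda_h,g\rangle=o(h^2). \tag{4.23}
$$

Since $\|y^*-y_h\|\lesssim X+h^2$ and $\|p^*-\tilde p\|\le\alpha X+\gamma$, we conclude from (2.5) that $m_h=o(h^2)$.

*Step 5: proof of* (ii). By (2.3) and (3.2),

$$
E_h-\eta_h=(y_h-z,\tilde y-\hat y)+\langle\lambda_h,\tilde y-\hat y\rangle-\gamma^2/(2\alpha).
$$

Split $\tilde y=d+\zeta_1y^*+(1-\zeta_1)y^*$. By (4.5), the quadratic Ritz errors of the first two parts are $O(h^3)$ in the norm $[\cdot]_h$. Their contributions are $o(h^2)$ by (4.14) and (4.23).

For fixed $w\in Y$, the quadratic interpolation error is $o(h)$ in $H^1(\Omega)$, by density of smooth functions in $H^2(\Omega)$. Duality gives $\|w-R_h^{(2)}w\|=o(h^2)$. For $w=(1-\zeta_1)y^*$, this error is a discrete harmonic finite element function in $\Omega_2$. By (4.7), it is $o(h^2)$ uniformly on $\Omega_0$. Since $\lambda_h$ has bounded mass, $E_h-\eta_h=o(h^2)$.

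*Step 6: proof of* (iii). Let $n=2$. Since $v\to-g$ uniformly, $v$ is bounded above by a negative constant outside $\Omega_0$ for small $h$. In particular, $\rho$ is admissible.

By (4.18) and (4.19), $v\le Ch^2\ell\le\vartheta$ in $\Omega$ for small $h$. All coefficients in (3.3) therefore lie in $[-\vartheta,\vartheta]$, and

$$
\|w_h\|+\|\Delta w_h\|\lesssim\vartheta\rho^{-2}=h^{7/6}.
$$

Thus the last two terms of (3.4) are $o(h^2)$. For the first term write

$$
\langle\lambda_h,w_h-e_h\rangle=\langle\lambda^*,w_h-W\rangle+\langle\lambda_h-\lambda^*,w_h-W\rangle+\langle\lambda_h,W-v\rangle .
$$

The second and third summands are at most $o(h^2)$ by (4.16), (4.22) and (4.23).

For $x\in\mathcal A^*$ we have $w_h(x)\le\max\{-\vartheta,\sup_{B_x}v\}$, and $W(x)\ge-\vartheta$ for small $h$. On $\mathcal G_h$, (4.20) and (4.18) therefore give

$$
w_h-W\le\omega_h+h^2(\theta_L+r_h)+C_LhX .
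$$

On the rest of $\mathcal A^*$ we have $w_h-W\lesssim h^2\ell$, and (4.4) applies. Hence

$$
0\le\psi_h\le h^2\int\theta_L\,d\lambda^*+o(h^2).
$$

Letting $L\to\infty$ completes the proof. □

**REMARK 4.1.** For $n=2$, assumption (A$_1$) alone gives $\psi_h\lesssim h^2|\log h|$ with the same $\rho$ and $\vartheta$. Indeed, take $W=-C_1h^2\ell\zeta_0$ and use (4.19) on all of $\mathcal A^*$. Step 4 then gives $X^2+\gamma^2\lesssim h^2\ell$. It follows that $v$, $w_h$ and $-e_h$ are bounded above by $Ch^2\ell$ on $\Omega_0$, and that $\|\Delta w_h\|\lesssim h^{7/6}$ as in Step 6. Inserting these bounds in (3.4) proves the claim.

**REMARK 4.2.** Under the assumptions of Theorem 4.2, the tolerances $\varepsilon=o(h^2)$ and $\varepsilon'=o(h)$ in Remark 3.1 change $E_h$, and for $n=2$ also $\psi_h$, by $o(h^2)$. This follows from (4.23), the bounded mass of $\lambda_h$, and $\varepsilon\rho^{-2}=o(h)$.

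## 5. The nonresonance condition.

### 5.1. Generic case.

Condition (A$_3$) involves the unknown solution. It can nevertheless be ensured, with probability one, by a small random displacement of the interior vertices of the initial mesh.

By uniform refinement of a triangulation we mean the standard (Freudenthal) subdivision of each simplex into $N^n$ simplices, and we put $h=1/N$.

**THEOREM 5.1.** *Let the domain and the data satisfy (A$_1$). Let $\mathcal T^0$ be a triangulation in which no simplex with a vertex on $\Gamma$ meets $\mathcal A^*$, as is the case for every sufficiently fine triangulation. Then, for Lebesgue almost every sufficiently small displacement of the interior vertices of $\mathcal T^0$, the uniform refinements satisfy (A$_1$)–(A$_3$), and Theorem 4.2 applies. The exceptional set may depend on the data.*

*Proof.* Restrict the displacements to a small bounded neighborhood of zero. The displaced mesh is then a triangulation whose boundary simplices keep a fixed positive distance from $\mathcal A^*$.

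Let the $K_i$ be the interiors of the remaining simplices. Let $A_i$ be the matrix whose columns are the edge vectors of $K_i$ at one vertex. The refinements are quasi-uniform and satisfy (A$_2$) with $\Lambda_i=A_i\mathbb Z^n$.

Fix $x\in\mathcal A^*$. The function $|\log\operatorname{dist}(x,Z)|$ is bounded by a constant plus the sum of $|\log\operatorname{dist}(x,F)|$ over the hyperplanes $F$ spanned by the faces of the $K_i$. Each summand is integrable over the displacements, uniformly in $x$. To see this, integrate first over the common translations of all interior vertices, which move $F$ rigidly. By Fubini's theorem, the first part of (A$_3$) holds for almost every displacement.

Next fix a unit vector $\nu$. The group $\nu\cdot\Lambda_i$ fails to be dense only if $A_i^T\nu$ is a real multiple of an integer vector. These multiples form a null set in $\mathbb R^n$. The map from the vertex positions to $A_i^T\nu$ is linear and surjective, so the corresponding displacements form a null set as well. Apply this with $\nu=\nu(x)$ and integrate with respect to $\lambda^*$. Fubini's theorem gives the second part of (A$_3$). □

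### 5.2. Resonant case.

**THEOREM 5.2.** *There are data and uniform meshes of the unit square that satisfy (A$_1$), (A$_2$) and the first part of (A$_3$), for which*

$$
\liminf_{h\to0}\,h^{-2}\,(J^*-J_h-E_h)>0 .
$$

*Proof.* Let $\Omega=(0,1)^2$, $f=0$ and $\Sigma=\{x_2=\frac12\}$. Choose $0\le\phi\in C_c^\infty(\Omega)$ that does not vanish identically on $\Sigma$. Set

$$
y^*=-\phi\,|x_2-\tfrac12|^3,\qquad\lambda^*=12\alpha\,\phi\,ds|_\Sigma,\qquad z=y^*+\alpha\Delta^2y^*+\lambda^* .
$$

The singular parts in the last expression cancel, so $z\in L^\infty(\Omega)$.

Take a smooth $\chi(x_1)\ge0$ that vanishes on the projection of $\operatorname{supp}\phi$ and is positive at $0$ and $1$. Put

$$
b=y^*+(x_2-\tfrac12)^2+\chi(x_1).
$$

Then $b\in C^2(\bar\Omega)$, $b>0$ on $\Gamma$, and $y^*\le b$ with equality on $\operatorname{supp}\lambda^*$. Since (1.1) holds with $u^*=-\Delta y^*$, this is the optimal solution.

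Use the standard three-line mesh with $h=1/N$ and $N$ odd, and take $K_1=\Omega$. Every vertex has distance at least $h/2$ from $\Sigma$. By Theorem 2.1,

$$
J^*-J_h-E_h\ge\langle\lambda_h,b-y^*\rangle\ge\tfrac14h^2\,\lambda_h(\Omega).
$$

Step 2 of section 4.4 shows that $\lambda_h(\Omega)\to\lambda^*(\Omega)>0$. □

In this example the enclosure (1.2) remains valid, and $h^2\lesssim\psi_h\lesssim h^2|\log h|$ by Theorem 3.1 and Remark 4.1. Thus $\psi_h$ shows a posteriori that accuracy $o(h^2)$ has not been certified.
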